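\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{Short proofs of the bounds for the proportion of prefix codes among uniquely decodable codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n\geq 2$ and $m\geq 1$, let $\xi_{n,m}$ be the infimum of the proportion of prefix codes among the uniquely decodable codes over $n$ letters with $m$ prescribed code word lengths, taken over all lengths for which such codes exist. Woryna bounded $\xi_{n,m}$ from below and from above. We give short proofs of his bounds, in a stronger form. The lower bound follows by choosing the code words one at a time. Both of his upper bounds follow from a single union bound, which shows that a prefix code with Kraft sum less than 1 usually remains uniquely decodable when a fixed number of long random words are appended. The same arguments give the known value $\xi_{n,2}=1-1/n$, and they show that for fixed $n$ the number $-\log\xi_{n,m}$ has order $m^2$ as $m\to\infty$.
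\end{abstract}

\begin{keyword}
uniquely decodable code \sep prefix code \sep length distribution \sep Kraft sum \sep random words
\MSC[2010] 94A45 \sep 68R15
\end{keyword}
\end{frontmatter}

\section{Introduction and statement of the results}

Let $X$ be an alphabet with $n\geq 2$ letters. By a {\it code} we mean a finite sequence $(v_1,\ldots,v_m)$ of non-empty words over $X$, and we call $(|v_1|,\ldots,|v_m|)$ its {\it length distribution}. The code is {\it uniquely decodable} if different sequences of indices $(i_1,\ldots,i_t)$ always give different products $v_{i_1}\cdots v_{i_t}$. It is a {\it prefix code} if $v_i$ is not a prefix of $v_j$ whenever $i\neq j$. Prefix codes are uniquely decodable, and our question is how rare they can be among the uniquely decodable codes with the same lengths.

For a sequence $L=(a_1,\ldots,a_m)$ of positive integers, write $UD_n(L)$ and $PR_n(L)$ for the sets of uniquely decodable codes and of prefix codes with length distribution $L$. The {\it Kraft sum} of $L$ is $\sigma_n(L):=\sum_{i=1}^m n^{-a_i}$. The Kraft--McMillan theorem (\cite{K,M}) says that each of these two sets is non-empty exactly when $\sigma_n(L)\leq 1$. This is the only outside result that our proofs use. Let $\mathcal{L}_{n,m}$ be the set of $m$-term sequences with $\sigma_n(L)\leq 1$, and put
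$$
\rho_{n,L}:=\frac{|PR_n(L)|}{|UD_n(L)|}\quad(L\in\mathcal{L}_{n,m}),\qquad
\xi_{n,m}:=\inf_{L\in\mathcal{L}_{n,m}}\rho_{n,L}.
$$
Reordering $L$ does not change $\rho_{n,L}$.

Woryna showed in \cite{W17} that $\rho_{n,L}=1$ only for constant $L$. In \cite{W18} he estimated $\xi_{n,m}$ by means of the numbers
$$
\varsigma_{n,k}:=\frac{n-(k)_{n-1}}{n^{e_k}},\qquad e_k:=\left\lfloor\frac{k}{n-1}\right\rfloor+1\qquad(k\geq 0),
$$
where $(k)_{n-1}\in\{0,\ldots,n-2\}$ is the residue of $k$ modulo $n-1$. His main results are as follows.

\begin{theorem}[\cite{W18}, Theorems 2--4]\label{tW}
Let $n\geq 2$ and $m\geq 1$.
\begin{itemize}
\item[(a)] Every $L\in\mathcal{L}_{n,m}$ satisfies $\rho_{n,L}\geq q_{n,m}\,\varsigma_{n,m}^{m-1}$, where $q_{n,m}:=1$ for $n\geq m$ and $q_{n,m}:=(m-1)!/(m-1)^{m-1}$ for $n<m$. If the terms of $L$ are pairwise distinct, then also
$$
\rho_{n,L}\geq\prod_{k=1}^{m-1}\left(1-\frac{1-n^{-k}}{n-1}\right).
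$$
\item[(b)] $\xi_{n,m}\leq 1/\eta_{n,m}$, where $\eta_{n,m}:=1+\sum_{i=1}^{m-1}\binom{m-1}{i}\frac{1}{n^i-1}$.
\item[(c)] $\xi_{n,m}\leq 1-(m-1)/n^{\lceil\log_n m\rceil}$.
\end{itemize}
In particular, $\xi_{n,m}>0$, $\lim_{n\to\infty}\xi_{n,m}=1$ for fixed $m$, and $\lim_{m\to\infty}\xi_{n,m}=0$ for fixed $n$.
\end{theorem}

In \cite{W18}, part (a) is proved by comparing prefix codes with injective codes, one group of equal lengths at a time, and the last group needs separate cases. For part (b), special families of codes are tested with the Sardinas--Patterson algorithm and counted, and the limit of a double sum of quotients of binomial coefficients is evaluated. Part (c) rests on an exact enumeration from \cite{W17}. The later paper \cite{W20} settles the case $m=3$. We know of no other proof of Theorem~\ref{tW}.

We replace these arguments by the proofs of two stronger statements. For the first one, proved in Section~\ref{sL}, we compare prefix codes with {\it all} codes of the given lengths. The quotient is then a plain product, and the factor $q_{n,m}$ never appears.

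\begin{theorem}\label{tL}
Let $n\geq 2$ and $m\geq 1$, let $L=(a_1,\ldots,a_m)\in\mathcal{L}_{n,m}$ be nondecreasing, and put $g_k:=1-\sum_{j=1}^k n^{-a_j}$. Then
$$
\rho_{n,L}\geq\prod_{k=1}^{m-1}g_k\geq\prod_{k=1}^{m-1}\varsigma_{n,k}.
$$
\end{theorem}

For the second one, proved in Section~\ref{sU}, we do not construct uniquely decodable codes. Instead we bound the probability that a random code fails to be one.

\begin{theorem}\label{tU}
Let $n\geq 2$ and $1\leq s<m$, and let $A$ be a sequence of $s$ positive integers with $\sigma_n(A)<1$. Then $\xi_{n,m}\leq(1-\sigma_n(A))^{m-s}$.
\end{theorem}

To apply these theorems, note that $\varsigma_{n,0}=1$ and that, for $k\geq 0$,
\begin{equation}\label{rec}
n^{-e_k}<\varsigma_{n,k}\leq n^{1-e_k},\qquad \varsigma_{n,k+1}=\varsigma_{n,k}-n^{-e_k}.
\end{equation}
Indeed, the numerator of $\varsigma_{n,k}$ lies between 2 and $n$. In passing from $k$ to $k+1$, either the numerator drops by 1 and the denominator stays the same, or $2/n^{e_k}$ becomes $n/n^{e_k+1}$.

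\begin{proof}[of Theorem~\ref{tW}]
For $m=1$, every ratio and every bound equals 1. Let $m\geq 2$, and assume that $L$ is nondecreasing.

(a) By (\ref{rec}), the numbers $\varsigma_{n,k}$ are positive and decrease with $k$. Theorem~\ref{tL} therefore gives $\rho_{n,L}\geq\varsigma_{n,m}^{m-1}$, which suffices because $q_{n,m}\leq 1$. If the terms of $L$ are distinct, then $a_j\geq j$, so $g_k\geq 1-(1-n^{-k})/(n-1)>0$, and Theorem~\ref{tL} gives the second bound.

(b) Theorem~\ref{tU} with $A=(1)$ gives $\xi_{n,m}\leq(1-1/n)^{m-1}$. Since $n^i-1\geq(n-1)^i$ for $i\geq 1$, the binomial theorem gives
$$
\eta_{n,m}\leq\left(1+\frac{1}{n-1}\right)^{m-1}=\left(1-\frac1n\right)^{-(m-1)}.
$$

(c) Apply Theorem~\ref{tU} to the sequence $A$ of $m-1$ terms equal to $\lceil\log_n m\rceil$.

Finally, $\varsigma_{n,m}=1-m/n$ for $n\geq m+2$, so both limits follow from the bounds $0<\varsigma_{n,m}^{m-1}\leq\xi_{n,m}\leq(1-1/n)^{m-1}$.\qed
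\end{proof}

By (\ref{rec}), the sequence $A=(e_0,\ldots,e_{s-1})$ has Kraft sum $1-\varsigma_{n,s}<1$. With this choice, Theorems~\ref{tL} and~\ref{tU} give a two-sided estimate.

\begin{corollary}\label{c1}
For all $n,m\geq 2$,
$$
\prod_{k=1}^{m-1}\varsigma_{n,k}\;\leq\;\xi_{n,m}\;\leq\;\min_{1\leq s<m}\varsigma_{n,s}^{\,m-s}.
$$
\end{corollary}

For fixed $n$, Theorem~\ref{tW} places the order of $-\log\xi_{n,m}$ between $m$ and $m^2$. Corollary~\ref{c1} shows that the order is $m^2$.

\begin{corollary}\label{c2}
For all $n,m\geq 2$,
$$
\frac{\lfloor m^2/4\rfloor}{n-1}-m\;\leq\;-\log_n\xi_{n,m}\;\leq\;\frac{m(m-1)}{2(n-1)}+m.
$$
\end{corollary}
\begin{proof}
Both $-\log_n\varsigma_{n,k}$ and $k/(n-1)$ lie in $[e_k-1,e_k)$, so they differ by less than 1. Now take logarithms in Corollary~\ref{c1}, with $s=\lfloor m/2\rfloor$.\qed
\end{proof}

Section~\ref{s2} compares Corollary~\ref{c1} with the known exact values for $m=2$ and $m=3$.

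\section{The lower bound -- the proof of Theorem~\ref{tL}}\label{sL}

The following lemma is a form of Proposition~1 in \cite{W18}. There it is proved by merging equal terms and comparing the result with the sequence $(e_0,e_1,\ldots)$. A direct induction is shorter.

\begin{lemma}\label{gap}
Let $a_1\leq\ldots\leq a_m$ be positive integers, and put $g_k:=1-\sum_{j=1}^k n^{-a_j}$ for $0\leq k\leq m$. If $g_k>0$, then $g_k\geq\varsigma_{n,k}$.
\end{lemma}
\begin{proof}
We have $g_0=\varsigma_{n,0}=1$. Suppose that $g_{k+1}>0$. Then $g_k>0$, so $g_k\geq\varsigma_{n,k}$ by induction. If $a_{k+1}\geq e_k$, then (\ref{rec}) gives
$$
g_{k+1}=g_k-n^{-a_{k+1}}\geq\varsigma_{n,k}-n^{-e_k}=\varsigma_{n,k+1}.
$$
Otherwise $a_{k+1}\leq e_k-1$. As $g_{k+1}$ is a positive integer multiple of $n^{-a_{k+1}}$, we get $g_{k+1}\geq n^{1-e_k}\geq\varsigma_{n,k}>\varsigma_{n,k+1}$, again by (\ref{rec}).\qed
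\end{proof}

The count in the next proof is Kraft's procedure (\cite{K}). It is carried out for groups of equal lengths in \cite[Section~2]{W17}, and word by word for $m=3$ in \cite[Proposition~1]{W20}.

\begin{proof}[of Theorem~\ref{tL}]
Choose the words $v_1,\ldots,v_m$ of a prefix code in this order. Since $L$ is nondecreasing, the only condition on $v_{k+1}$ is that it has none of $v_1,\ldots,v_k$ as a prefix. The word $v_j$ excludes $n^{a_{k+1}-a_j}$ candidates. No candidate is excluded twice, because $(v_1,\ldots,v_k)$ is a prefix code. So there are $n^{a_{k+1}}g_k$ choices for $v_{k+1}$, and
$$
|PR_n(L)|=n^{a_1+\ldots+a_m}\prod_{k=1}^{m-1}g_k.
$$
The first inequality follows from $|UD_n(L)|\leq n^{a_1+\ldots+a_m}$. The second follows from Lemma~\ref{gap}, since $g_k>g_m\geq 0$ for $k<m$.\qed
\end{proof}

\section{The upper bound -- the proof of Theorem~\ref{tU}}\label{sU}

The idea of testing $\xi_{n,m}$ on a few short words together with very long ones is Woryna's: he uses the distributions $(1,a,\ldots,a)$ and $(a,\ldots,a,b)$ in \cite{W18}, and $(1,2,c)$ in \cite{W20}. The case distinction below is related to his decoding argument for $(a,\ldots,a,b)$ with $a\mid b$ in \cite[Section~4]{W17}. Union bounds on the overlaps of random words are a standard tool in the study of generic monoids and groups (see \cite{Ka,BNW}).

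\begin{proposition}\label{rand}
Let $r,s,k\geq 1$. Let $(u_1,\ldots,u_s)$ be a prefix code whose length distribution has Kraft sum $\sigma$ and largest term $c$. Choose words $v_1,\ldots,v_r$ of length $kc$ independently and uniformly at random. Then the code $(u_1,\ldots,u_s,v_1,\ldots,v_r)$ fails to be uniquely decodable with probability at most
$$
\varepsilon_k:=(r+r^2k)\,\sigma^k.
$$
\end{proposition}
\begin{proof}
Call the $u$'s {\it short} and the $v$'s {\it long}. Words in different positions of the code count as different factors, even if they are equal.

Suppose that the code is not uniquely decodable. Take two different factorizations of one word and cancel their common initial factors. This leaves a non-empty word $w$ with two factorizations whose first factors differ. These two factors cannot both be short, since the short words form a prefix code. Hence one factorization starts with some $v_i$, which is then the prefix of $w$ of length $kc$. Fewer than $k$ short words have total length less than $kc$, so the other factorization has one of two forms.
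\begin{itemize}
\item[(i)] Its first $k$ factors are short. Their product has length at most $kc$, so it is a prefix of $v_i$.
\item[(ii)] It starts with fewer than $k$ short factors, with product $p$, followed by a long factor $v_j$, where $j\neq i$ if $p$ is empty. Then $v_i$ is a prefix of $pv_j$.
\end{itemize}

For fixed $i$, the probability that $v_i$ starts with a product of $k$ short words is at most
$$
\sum_{i_1,\ldots,i_k}n^{-|u_{i_1}|-\ldots-|u_{i_k}|}=\sigma^k.
$$

Now fix $i$, $j$, $p$ as in (ii), and fix all long words except $v_i$. The condition that $v_i$ is a prefix of $pv_j$ determines $v_i$. This is clear if $j\neq i$. If $j=i$, then $p$ is non-empty, and the condition forces $v_i$, letter by letter, to be a prefix of $ppp\ldots$. So the condition has probability at most $n^{-kc}$. There are at most $r^2$ choices for $(i,j)$ and at most $1+s+\ldots+s^{k-1}\leq ks^k$ choices for $p$.

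Since $sn^{-c}\leq\sigma$, the total probability is at most $r\sigma^k+r^2k(sn^{-c})^k\leq\varepsilon_k$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{tU}]
Put $r:=m-s$ and $\sigma:=\sigma_n(A)<1$, and let $c$ be the largest term of $A$. Let $L_k$ be the sequence $A$ followed by $r$ terms equal to $kc$. Choose uniformly at random a code with length distribution $L_k$ whose first $s$ words form a prefix code. This sample space is non-empty by the Kraft--McMillan theorem, and it contains $PR_n(L_k)$.

Given the first $s$ words, the remaining $r$ words are independent and uniform, and each of them has one of the first $s$ words as a prefix with probability $\sigma$. So the random code is a prefix code with probability at most $(1-\sigma)^r$. By Proposition~\ref{rand}, it is uniquely decodable with probability at least $1-\varepsilon_k$. Since $\sigma<1$, we have $\varepsilon_k\to 0$. Thus, for all large $k$, the sequence $L_k$ belongs to $\mathcal{L}_{n,m}$ and
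$$
\xi_{n,m}\leq\rho_{n,L_k}\leq\frac{(1-\sigma)^r}{1-\varepsilon_k}.
$$
Letting $k\to\infty$ proves the theorem.\qed
\end{proof}

\section{The cases $m=2$ and $m=3$}\label{s2}

For $m=2$, both sides of Corollary~\ref{c1} equal $\varsigma_{n,1}=1-1/n$. This recovers the exact value found in \cite{W18}, without the enumeration of $UD_n((a,b))$ from which it is derived there.

\begin{corollary}[\cite{W18}]
If $n\geq 2$, then $\xi_{n,2}=1-1/n$.
\end{corollary}

For $m=3$, Woryna \cite{W20} proved that $\xi_{n,3}=1-2/n$ for $n\geq 3$ and that $\xi_{2,3}=1/6$. The upper bound in Corollary~\ref{c1} is therefore exact for $m=3$ and $n\geq 3$. For $n=2$, the corollary gives only $1/8\leq\xi_{2,3}\leq 1/4$, so neither of its bounds is exact in general. We also do not determine whether, for fixed $n$, the quotient $-(n-1)\log_n\xi_{n,m}/m^2$ converges as $m\to\infty$. By Corollary~\ref{c2}, all its limit points lie in $[1/4,1/2]$.

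\begin{thebibliography}{9}

\bibitem{BNW} F. Bassino, C. Nicaud, P. Weil, Generic properties of subgroups of free groups and finite presentations, arXiv:1507.01088.

\bibitem{Ka} M. Kambites, On generic properties of finitely presented monoids and semigroups, arXiv:0807.1190.

\bibitem{K} L. G. Kraft, A device for quantizing, grouping, and coding amplitude modulated pulses, M.S. thesis, Massachusetts Institute of Technology, 1949.

\bibitem{M} B. McMillan, Two inequalities implied by unique decipherability, IRE Trans. Inform. Theory 2 (4) (1956) 115--116.

\bibitem{W17} A. Woryna, On the set of uniquely decodable codes with a given sequence of code word lengths, Discrete Math. 340 (2) (2017) 51--57; arXiv:1608.08381.

\bibitem{W18} A. Woryna, On the ratio of prefix codes to all uniquely decodable codes with a given length distribution, Discrete Appl. Math. 244 (2018) 205--213; arXiv:1804.02531.

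\bibitem{W20} A. Woryna, On the proportion of prefix codes in the set of three-element codes, arXiv:2005.00301.

\end{thebibliography}

\end{document}
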